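\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\tn}{|\!|\!|}


\begin{document}

\title{Finite element cost penalization in Neumann shape optimization
problems: spurious minimizers and a sharp threshold for the control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The fixed domain method of Murea and Tiba imposes a Neumann condition through
an exterior control and a penalty of weight $1/\epsilon$. We show that its
approximation properties do not survive discretization. We use states and
controls of the same degree $k\geq3$, quasi-uniform planar meshes of size $h$
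and exact integration. In their first numerical test, the initial domain,
which is not optimal, is a discrete global minimizer for every $\epsilon$ and
every fine mesh. For smooth data and uniformly smooth, nondegenerate level
functions, a bound $R$ on the $L^2$ norm of the control restores convergence:
the error in the optimal value is $O(\epsilon+Rh^{5/2})$ if
$\epsilon\geq h^{5/2}$ and $R$ exceeds a fixed constant. The threshold is
sharp: if $\epsilon$ is fixed and $Rh^{5/2}\to\infty$, every smooth solution
of the differential equation, whatever its normal derivative, is a limit of
discrete states with vanishing penalty. An example on meshes without small
exterior cuts attains the error bound. Hence no order better than $h^{5/2}$
can be guaranteed, for any $k\geq3$, $\epsilon>0$ and $R\geq1$.

\vspace{3mm}
\textbf{Key Words:} shape optimization, Neumann boundary conditions, cost
penalization, unfitted finite elements, counterexamples, sharp error estimates

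\vspace{2mm}
\textbf{MSC 2020:} 49M25; 49Q10; 65N30; 65N85
\end{abstract}

\section{Introduction}

Optimal design problems for elliptic equations are treated at length in the
books of Pironneau \cite{Pir}, Haslinger and Neittaanm\"aki \cite{HN}, Henrot
and Pierre \cite{HP}, Neittaanm\"aki, Sprekels and Tiba \cite{NST}. Fixed
domain methods are attractive in this field because one mesh serves for all
the competing geometries. That mesh does not follow the unknown boundary, and
one has to check that the discrete problem still enforces the boundary
condition.

We study this question for the following problem, in which
$\Omega=\{g<0\}$ varies inside a given $D\subset\mathbb{R}^2$ and contains a
given set $E$:
\begin{eqnarray}
&&\min_{\Omega}\left\{\int_E J(\x,y(\x))\,d\x
+\int_{\partial\Omega}j(\x,y(\x))\,d\sigma\right\},\label{1.1}\\
&&-\Delta y+y=f\ \hbox{ in }\Omega,\label{1.2}\\
&&\partial_n y=\delta\ \hbox{ on }\partial\Omega.\label{1.3}
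\end{eqnarray}

Cost penalization was proposed by Tiba \cite{T18} and developed for Dirichlet
conditions in \cite{MT19}, \cite{MT20}. Murea and Tiba \cite{MT} apply it to
(\ref{1.1})-(\ref{1.3}). They solve $-\Delta y+y=f+g_+^2u$ in $D$, with $y=0$
on $\partial D$, add
$\epsilon^{-1}\int_{\partial\Omega}|\partial_ny-\delta|^2d\sigma$ to the cost
and minimize over $g$ and $u$. For $\delta=0$, under uniform hypotheses on
$g$, they bound the $H^1$ distance between the penalized and the exact state
by $C\epsilon^{1/4}$ \cite[Prop.~3.2]{MT}. Optimality conditions were obtained
later in \cite{T23}. These results concern the continuous problem. The
computations in \cite{MT} use cubic elements, with no bound on $u$, and we
know of no convergence analysis of that scheme.

It turns out that the scheme need not converge, however $\epsilon$ is coupled
with the mesh size $h$. On a triangle cut by $\partial\Omega$, the control
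reaches every basis function, including those whose nodes are in $\Omega$. The
discrete state may therefore have a kink one layer of triangles inside the
boundary, where the penalty does not detect it. In the first test of
\cite{MT}, every domain bounded by disjoint circles has zero discrete cost on
fine meshes, while only the unit disk is optimal. In another example, the
discrete optimal domain is unique and wrong.

Our main result is that the control needed for such a kink has $L^2$ norm of
order $h^{-5/2}$. We assume smooth data, uniformly smooth and nondegenerate
level functions, quasi-uniform meshes and elements of degree $k\geq3$. Let
$\mu$ be the optimal value of (\ref{1.1})-(\ref{1.3}) and $\mu_h(\epsilon,R)$
the discrete one, for controls of $L^2$ norm at most $R$. We prove
\begin{equation}\label{1.4}
|\mu_h(\epsilon,R)-\mu|\leq C(\epsilon+Rh^{5/2}),
\qquad R\geq R_0,\quad\epsilon\geq h^{5/2}.
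\end{equation}
Conversely, suppose that $g$ may be shifted by small constants, that
$\epsilon$ is fixed and that $Rh^{5/2}\to\infty$. Then, on any such meshes,
the upper limit of $\mu_h$ is at most the value of the problem with
(\ref{1.3}) deleted. Finally, on meshes without small exterior cuts, we give
an example in which $\mu-\mu_h$ has exactly the order
$\min\{1,\epsilon+Rh^{5/2}\}$, for all $\epsilon>0$ and $R\geq1$. The order
$h^{5/2}$ given by (\ref{1.4}) is thus not improved by raising the degree.

For a given domain, exterior controls determined by least squares go back to
Atamian et al.\ \cite{At}; see also \cite{GH}, \cite{FGM}, \cite{DV}. It is
well known that unfitted methods may require a compatibility condition
\cite{GG} or a stabilization \cite{Bu}. The closest observation is that of
Lozinski \cite{Lo}. He notes the difficulty of imposing Neumann data through
normal derivatives on cut triangles, and his scheme penalizes the jumps
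between cut and interior triangles. The same jumps produce our examples. Here
they are not penalized, and we estimate them in terms of the control. For this
we use the compactness method of Avellaneda and Lin \cite{AL} and
superapproximation \cite{NS}. Related local finite element estimates are in
\cite{Do}, \cite{Sc}.

Section 2 contains the hypotheses and the discrete problem. The spurious
states are constructed in Section 3 and the error estimates are proved in
Section 4. The last section is devoted to three examples.

\section{Problem formulation and preliminaries}

Let $D$ be a bounded convex polygon, $E\subset\subset D$ an open set, possibly
empty, and $f,\delta\in\mathcal{C}^\infty(\overline D)$. The functions
$J,j\in\mathcal{C}^1(\overline D\times\mathbb{R})$ are nonnegative and
$|\partial_sJ(\x,s)|+|\partial_sj(\x,s)|\leq C(1+|s|)$. Quadratic tracking
costs with smooth targets are included.

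Let $\mathcal{F}$ be a nonempty bounded subset of
$\mathcal{C}^8(\overline D)$. We assume that, for some $m>0$ and all
$g\in\mathcal{F}$, the set $\Omega_g=\{g<0\}$ is nonempty and
\begin{equation}\label{2.1}
|g|+|\nabla g|\geq m\hbox{ in }\overline D,\qquad
g\geq m\hbox{ on }\partial D,\qquad g\leq-m\hbox{ in }E.
\end{equation}
Connectedness of $\Omega_g$ plays no role. We put
$\Gamma_g=\partial\Omega_g$ and denote by $y_g$ the solution of (\ref{1.2}),
(\ref{1.3}) in $\Omega_g$. The norms of $L^2(S)$ and $H^1(S)$ are
$\|\cdot\|_{0,S}$ and $\|\cdot\|_{1,S}$, and $a_S$ is the scalar product of
$H^1(S)$. Set
$$
\Phi(g,y)=\int_EJ(\x,y)\,d\x+\int_{\Gamma_g}j(\x,y)\,d\sigma,\qquad
\rho(g,y)=\|\partial_ny-\delta\|_{0,\Gamma_g},
$$
the normal derivative being taken from inside. The optimal value is
$\mu=\inf_{g\in\mathcal{F}}\Phi(g,y_g)$.

Let $\mathcal{T}_h$ be conforming triangulations of $D$. Each (closed)
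triangle has diameter at most $h$ and contains a disk of radius $\gamma h$,
with $\gamma>0$ fixed. The space $\mathbb{W}_h$ consists of the continuous
piecewise $\mathbb{P}_k$ functions, where $k\geq3$ is fixed,
$\mathbb{V}_h=\mathbb{W}_h\cap H_0^1(D)$, and $I_h$ is the Lagrange
interpolation operator. The state associated with
$g_h,u_h\in\mathbb{W}_h$ is the solution $y_h\in\mathbb{V}_h$ of
\begin{equation}\label{2.2}
a_D(y_h,\varphi)=\int_D\left(f+(g_h)_+^2u_h\right)\varphi\,d\x,
\quad\forall\varphi\in\mathbb{V}_h.
\end{equation}
The discrete cost and optimal value are
\begin{eqnarray*}
\mathcal{J}_h(g_h,u_h)&=&\Phi(g_h,y_h)+\frac1\epsilon\rho(g_h,y_h)^2,\\
\mu_h(\epsilon,R)&=&\inf\left\{\mathcal{J}_h(I_hg,u_h);\ g\in\mathcal{F},\
u_h\in\mathbb{W}_h,\ \|u_h\|_{0,D}\leq R\right\}.
\end{eqnarray*}
For $k=3$ and $R=\infty$, this is the discretization in \cite[Sect.~5]{MT},
with exact integrals and with level functions taken from $I_h\mathcal{F}$.

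From now on $h$ is small. Unless otherwise stated, the positive constants
$c,C$ and the smallness required of $h$ depend only on the above data,
including $\mathcal{F}$, $k$, $\gamma$. They never depend on $\epsilon$ or
$R$. We use the usual interpolation and inverse estimates \cite{BS}, and the
following standard facts.

By (\ref{2.1}), $|g|$ is comparable to the distance to $\Gamma_g$. Let $S_s$
be the set where this distance is at most $s$. There is $d_0>0$ such that
$dist(\Omega_g,\partial D)>2d_0$ and normal coordinates are uniformly regular
in $S_{2d_0}$. For $s\leq d_0$, any disk $B_r$ of radius $r$ and any
$\varphi\in H^1(D)$, integration along the normals gives
\begin{eqnarray}
&&meas(S_s\cap B_r)\leq Csr,\qquad
\|\varphi\|_{0,S_s}\leq Cs^{1/2}\|\varphi\|_{1,D},\label{2.3}\\
&&\|\varphi\|_{0,Q}\leq C\left(\|\varphi\|_{0,\{g\geq3h\}}
+h\|\nabla\varphi\|_{0,D}\right),\label{2.4}
\end{eqnarray}
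where $Q=S_{3h}\cup(D\setminus\Omega_g)$.

We have $|g-I_hg|+h|\nabla(g-I_hg)|\leq Ch^4$. Thus, for $g_h=I_hg-t$ and
$0\leq t\leq h$, the curve $\Gamma_{g_h}=\{g_h=0\}$ is a normal graph over
$\Gamma_g$, of height $O(t+h^4)$ and slope $O(t+h^3)$. The sets
$\Omega_{g_h}$ contain $E$ and are uniformly Lipschitz, so they have uniformly
bounded trace and extension operators. In particular, with norms in
$H^1(\Omega_{g_h})$,
\begin{equation}\label{2.5}
|\Phi(g_h,y)-\Phi(g_h,z)|\leq C(1+\|y\|+\|z\|)\|y-z\|.
\end{equation}
If $\Gamma$ is $\Gamma_g$ or $\Gamma_{g_h}$ and $T\in\mathcal{T}_h$, the
length of $\Gamma\cap T$ is at most $Ch$. Hence
\begin{equation}\label{2.6}
\|p\|_{0,\Gamma\cap T}\leq Ch^{-1/2}\|p\|_{0,T},\quad\forall p\in\mathbb{P}_k.
\end{equation}

By the Schauder estimates, $y_g$ has an extension with compact support in $D$,
bounded in $\mathcal{C}^7(\overline D)$ uniformly in $g$. We denote it again
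by $y_g$. For $g_h=I_hg$, the description of $\Gamma_{g_h}$ yields
\begin{equation}\label{2.7}
\|f+\Delta y_g-y_g\|_{0,\Omega_{g_h}}+\rho(g_h,y_g)
+|\Phi(g_h,y_g)-\Phi(g,y_g)|\leq Ch^3.
\end{equation}

\begin{proposition}\label{p2.1}
Let $w$ have Lipschitz constant at most $L\geq1$ on $T\in\mathcal{T}_h$, and
let $w(\x_0)\geq\theta h$ for some $\x_0\in T$ and $0<\theta\leq1$. Then, with
$C=C(k,L)$,
$$
\|p\|_{0,T}^2\leq C\theta^{-2k-4}h^{-2}\int_Tw_+^2p^2d\x,
\quad\forall p\in\mathbb{P}_k.
$$
\end{proposition}

\noindent\textbf{Proof.}
Let $T'\subset T$ be the image of $T$ under the homothety of center $\x_0$ and
ratio $\theta/(2L)$. Then $w\geq\theta h/2$ on $T'$. An affine map of $T'$
onto the reference triangle sends $T$ into a disk of radius $C/\theta$ about
the origin. Therefore
$\max_T|p|\leq C\theta^{-k}meas(T')^{-1/2}\|p\|_{0,T'}$. Since
$meas(T)\leq C\theta^{-2}meas(T')$, the inequality follows.\quad$\Box$

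\section{Loss of the boundary condition}

Given $g_h\in\mathbb{W}_h$, call a triangle \emph{active} if $g_h$ is positive
somewhere in it. Let $\mathbb{A}_h$ be spanned by the nodal basis functions of
$\mathbb{V}_h$ whose nodes belong to active triangles, and $\mathbb{X}_h$ by
the others. Then $\mathbb{V}_h=\mathbb{A}_h\oplus\mathbb{X}_h$, and
$\mathbb{X}_h$ consists of the elements of $\mathbb{V}_h$ that vanish on all
active triangles.

\begin{proposition}\label{p3.1}
For any $g_h\in\mathbb{W}_h$ and $v_h\in\mathbb{V}_h$, there is
$u_h\in\mathbb{A}_h$ whose state equals $v_h$ on every active triangle.
\end{proposition}

\noindent\textbf{Proof.}
Take $y_h\in v_h+\mathbb{X}_h$ with $a_D(y_h,\varphi)=\int_Df\varphi\,d\x$ for
all $\varphi\in\mathbb{X}_h$. For these test functions, (\ref{2.2}) holds with
any control. If $u\in\mathbb{A}_h$ and $(g_h)_+u=0$, then $u$ vanishes on an
open part of each active triangle, so $u=0$. Thus
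$\int_D(g_h)_+^2u\varphi\,d\x$ is a scalar product on $\mathbb{A}_h$, and some
$u_h\in\mathbb{A}_h$ gives (\ref{2.2}) for all $\varphi\in\mathbb{A}_h$ as
well.\quad$\Box$

\medskip
We next place a kink inside the boundary. Fix $g\in\mathcal{F}$ and a solution
$y\in\mathcal{C}^4(\overline\Omega_g)$ of (\ref{1.2}), subject to no boundary
condition. Integrating along the gradient lines of $g$ and cutting off, we
find $b\in\mathcal{C}^4(\overline D)$, with compact support in $D$, such that
\begin{equation}\label{3.1}
b=y\ \hbox{ on }\Gamma_g,\qquad
\nabla b\cdot\frac{\nabla g}{|\nabla g|}=\delta\ \hbox{ near }\Gamma_g.
\end{equation}
Let $v=y$ in $\Omega_g$ and $v=b$ elsewhere. This is a Lipschitz function. In
the rest of the section, the constants and the smallness of $h$ may also
depend on $y$ and $b$.

\begin{proposition}\label{p3.2}
There is $v_h\in\mathbb{V}_h$, equal to $I_hb$ on each triangle that meets
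$\{g\geq-2h\}$, such that $\|v_h-v\|_{1,D}\leq Ch^{1/2}$. The functional
$\ell(\varphi)=\int_Df\varphi\,d\x-a_D(v_h,\varphi)$ satisfies
\begin{equation}\label{3.2}
|\ell(\varphi)|\leq C\left(h^{1/2}\|\varphi\|_{1,D}
+h^{-1/2}\|\varphi\|_{0,Q}\right),\quad\forall\varphi\in\mathbb{V}_h.
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
Choose a constant $L$ such that the triangles meeting $\{|g|\leq2h\}$ lie in
$S_{Lh}$. Give $v_h$ the values of $b$ at the nodes in $S_{Lh}$, and those of
$v$ at the other nodes. The first property is then clear. Since
$|b-v|\leq Ch$ in $S_{Lh}$, both $v_h$ and $\nabla v_h$ are uniformly bounded.
On a triangle not contained in $S_{(L+1)h}$, $v$ is of class $\mathcal{C}^4$
and $v_h=I_hv$. As $S_{(L+1)h}$ has area $O(h)$, we get
$\|v_h-v\|_{1,D}\leq Ch^{1/2}$.

Green's formula on the two sides of $\Gamma_g$ gives
$$
a_D(v,\varphi)-\int_Df\varphi\,d\x
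=\int_{\Gamma_g}(\partial_ny-\delta)\varphi\,d\sigma
+\int_{D\setminus\Omega_g}(-\Delta b+b-f)\varphi\,d\x.
$$
By (\ref{2.6}), this is bounded in modulus by $Ch^{-1/2}\|\varphi\|_{0,Q}$.
Replacing $v$ by $v_h$, we obtain (\ref{3.2}).\quad$\Box$

\medskip
Proposition \ref{p3.1} gives no bound on the control, because $\{g_h>0\}$ may
cover a very small part of an active triangle. We avoid this difficulty by
choosing among several nearby level curves.

\begin{theorem}\label{t3.1}
Let $g\in\mathcal{F}$ and let $y\in\mathcal{C}^4(\overline\Omega_g)$ satisfy
(\ref{1.2}). For all small $h$ and every integer $N\geq1$, there are
$t\in[0,h]$ and $u_h\in\mathbb{W}_h$ such that, with $g_h=I_hg-t$ and $y_h$
given by (\ref{2.2}),
\begin{eqnarray}
&&\|u_h\|_{0,D}\leq CN^{2k+5}h^{-5/2},\qquad
\rho(g_h,y_h)^2\leq C(N^{-1}+h^6),\label{3.3}\\
&&\|y_h-y\|_{1,\Omega_g}+|\Phi(g_h,y_h)-\Phi(g,y)|\leq Ch^{1/2}.\label{3.4}
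\end{eqnarray}
The constant $C$ is independent of $h$ and $N$.
\end{theorem}

\noindent\textbf{Proof.}
We use the classical volume penalization as a feedback law. Put
$\lambda=N^{2k+5}h^{-4}$ and, for $t\in[0,h]$,
$$
\langle\psi,\varphi\rangle_t=a_D(\psi,\varphi)
+\lambda\int_D(I_hg-t)_+^2\psi\varphi\,d\x,\qquad
\tn\varphi\tn_t^2=\langle\varphi,\varphi\rangle_t.
$$
On $\{g\geq3h\}$ we have $\lambda(I_hg-t)_+^2\geq h^{-2}$. Hence (\ref{2.4})
and (\ref{3.2}) give, for $\varphi\in\mathbb{V}_h$,
$$
\|\varphi\|_{0,Q}\leq Ch\tn\varphi\tn_t,\qquad
|\ell(\varphi)|\leq Ch^{1/2}\tn\varphi\tn_t.
$$
Define $e_t\in\mathbb{V}_h$ by $\langle e_t,\varphi\rangle_t=\ell(\varphi)$
for all $\varphi\in\mathbb{V}_h$. Then
$$
0\leq W(t):=\tn e_t\tn_t^2=\ell(e_t)\leq Ch.
$$
The function $y_h=v_h+e_t$ is the state associated with $g_h=I_hg-t$ and the
control $-\lambda e_t$. The state is unchanged if we keep only the
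$\mathbb{A}_h$ component of this control, which we call $u_h$. The active
triangles lie in $Q$. Comparing $L^2$ norms with nodal values, we get
$$
\|u_h\|_{0,D}\leq C\lambda\|e_t\|_{0,Q}\leq C\lambda h^{3/2},
$$
which is the first estimate in (\ref{3.3}). Moreover,
$\|y_h-v\|_{1,D}\leq Ch^{1/2}$. Since $v$ is Lipschitz and $\Gamma_{g_h}$ has
height and slope $O(h)$ over $\Gamma_g$, we also have
$|\Phi(g_h,v)-\Phi(g,y)|\leq Ch$. Together with (\ref{2.5}), this proves
(\ref{3.4}) for every $t\in[0,h]$.

It remains to choose $t$. If $s<t$, then $\tn\cdot\tn_t\leq\tn\cdot\tn_s$, so
$$
\tn e_t-e_s\tn_t^2=W(t)-2\ell(e_s)+\tn e_s\tn_t^2\leq W(t)-W(s).
$$
We sum over consecutive levels among $0,h/N,2h/N,\dots,h$. For one pair, with
$t-s=h/N$, we must have
\begin{equation}\label{3.5}
\|\nabla(e_t-e_s)\|_{0,D}^2\leq Ch/N.
\end{equation}
Let $T$ meet $\Gamma_{g_h}=\{I_hg=t\}$. The inverse inequality and Proposition
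\ref{p2.1}, with $w=I_hg-s$ and $\theta=1/N$, give
$$
\|\nabla e_s\|_{0,T}^2\leq Ch^{-2}\|e_s\|_{0,T}^2
\leq\frac CN\,\lambda\int_T(I_hg-s)_+^2e_s^2\,d\x.
$$
The sum over these triangles is at most $CW(s)/N\leq Ch/N$. By (\ref{3.5}),
the same bound holds for $e_t$, and (\ref{2.6}) yields
$\|\nabla e_t\|_{0,\Gamma_{g_h}}^2\leq C/N$. On the same triangles $v_h=I_hb$,
so $\rho(g_h,v_h)\leq Ch^3$ by (\ref{3.1}). This completes (\ref{3.3}).
\quad$\Box$

\medskip
Denote the optimal value without boundary condition by
$$
\mu_*=\inf\left\{\Phi(g,y);\ g\in\mathcal{F},\ y\in H^1(\Omega_g),\
-\Delta y+y=f\hbox{ in }\Omega_g\right\}.
$$

\begin{corollary}\label{c3.1}
Assume that, for each $g\in\mathcal{F}$, we have $g-t\in\mathcal{F}$ for all
small $t>0$. Let $\epsilon_h\in\,]0,1]$ and $R_h\in[1,\infty]$ satisfy
$$
h^6/\epsilon_h\to0,\qquad\epsilon_h^{2k+5}R_hh^{5/2}\to\infty.
$$
Then $\limsup_{h\to0}\mu_h(\epsilon_h,R_h)\leq\mu_*$. In particular, this
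holds if $\epsilon$ is fixed and $R_hh^{5/2}\to\infty$.
\end{corollary}

\noindent\textbf{Proof.}
Fix $g,y$ as in Theorem \ref{t3.1} and an integer $n\geq1$, and take
$N=\lceil n/\epsilon_h\rceil$. For small $h$, the pair $[g-t,u_h]$ is
admissible. Hence $\limsup\mu_h\leq\Phi(g,y)+C/n$, and we let $n\to\infty$.
The $\mathcal{C}^4$ solutions of (\ref{1.2}) are dense among the $H^1$
solutions, as one sees by smoothing their Dirichlet data. We may therefore
take the infimum. A fixed $\epsilon>1$ is covered too, since $\mu_h$ is
nonincreasing in $\epsilon$.\quad$\Box$

\begin{remark}
If $E=\emptyset$ and $j=\frac12(s-y_d(\x))^2$, the Dirichlet problem with data
$y_d$ shows that $\mu_*=0$. Under the hypotheses of the corollary, the
discrete values then tend to zero for every target
$y_d\in\mathcal{C}^1(\overline D)$, attainable or not.
\end{remark}

\section{Approximation with bounded controls}

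We now show that smaller controls cannot produce a kink. The idea is that
$g_+^2u$ is small near $\overline\Omega_g$, which forces $y_h$ to be close to
a single cubic polynomial on each patch of triangles there.

For concentric disks $B_r\subset D$, put
$$
A(w,r)=\min_{P\in\mathbb{P}_3}\|\nabla(w-P)\|_{0,B_r},\qquad
\omega(F,r)=\min_{q\in\mathbb{P}_1}\|F-q\|_{0,B_r}.
$$
We call $[w,F]\in\mathbb{W}_h\times L^2(B_r)$ a \emph{discrete pair} in $B_r$
if $\int\nabla w\cdot\nabla\varphi=\int F\varphi$ for all
$\varphi\in\mathbb{W}_h$ supported in $B_r$. As $k\geq3$, $[w-P,F+\Delta P]$
is then a discrete pair for every $P\in\mathbb{P}_3$, with the same $A$ and
$\omega$.

\begin{proposition}\label{p4.1}
There are $\vartheta\in\,]0,1/2[$, $K\geq8$ and $C$, depending only on $k$ and
$\gamma$, such that every discrete pair in $B_r$ satisfies
\begin{eqnarray}
r\|F\|_{0,B_r}&\leq&C\left(\|\nabla w\|_{0,B_r}+r\,\omega(F,r)\right),
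\quad\hbox{if }r\geq8h,\label{4.1}\\
A(w,\vartheta r)&\leq&\vartheta^{15/4}A(w,r)+Kr\,\omega(F,r),
\quad\hbox{if }r\geq Kh.\label{4.2}
\end{eqnarray}
\end{proposition}

\noindent\textbf{Proof.}
By scaling, we may take $B_r$ to be the unit disk. Let $\chi$ be the piecewise
affine interpolant of $\min\{1,(3-4|\x|)_+\}$. For $h\leq1/8$, it is supported
in $B_1$, equals $1$ in $B_{3/8}$, and satisfies $0\leq\chi\leq1$,
$|\nabla\chi|\leq C$. If $q$ realizes $\omega(F,1)$, the test function
$\chi q\in\mathbb{W}_h$ gives
$$
\int\chi q^2=\int\nabla w\cdot\nabla(\chi q)-\int(F-q)\chi q.
$$
All norms on $\mathbb{P}_1$ are equivalent, so
$\|q\|_{0,B_1}\leq C(\|\nabla w\|_{0,B_1}+\omega(F,1))$. This proves
(\ref{4.1}).

If a function $w$ has affine Laplacian in $B_1$ and
$\|\nabla w\|_{0,B_1}\leq1$, the interior estimates for biharmonic functions
bound $D^4w$ in $B_{1/2}$. Taylor's formula gives
$A(w,\vartheta)\leq C_0\vartheta^4$ for $\vartheta<1/2$. Fix $\vartheta$ with
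$C_0\vartheta^4<\vartheta^{15/4}$.

Suppose that (\ref{4.2}) fails for each $K=n\geq8$, for a pair $[w_n,F_n]$ on
a rescaled mesh of size $h_n\leq1/n$. Then
$A(w_n,1)\geq A(w_n,\vartheta)>0$. Subtracting a cubic polynomial and
normalizing, we may assume that $w_n$ has mean zero in $B_1$ and
$$
\|\nabla w_n\|_{0,B_1}=A(w_n,1)=1,\quad
A(w_n,\vartheta)>\vartheta^{15/4},\quad\omega(F_n,1)<1/n.
$$
By (\ref{4.1}), $F_n$ is bounded in $L^2(B_1)$. On a subsequence,
$F_n\to q\in\mathbb{P}_1$ in $L^2(B_1)$, and $w_n\to w$ weakly in $H^1(B_1)$
and strongly in $L^2(B_1)$. Testing with interpolants of smooth functions, we
get $-\Delta w=q$.

Take now $\chi\in\mathcal{C}_0^\infty(B_1)$, $\chi\geq0$, with $\chi=1$ in
$B_{1/2}$. On each triangle $T$, the derivatives of order $k+1$ of $w_n$
vanish. Consequently
$$
\|\chi w_n-I_{h_n}(\chi w_n)\|_{1,T}\leq Ch_n^k\|w_n\|_{H^k(T)}
\leq Ch_n\|w_n\|_{1,T}.
$$
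The test function $I_{h_n}(\chi w_n)$ therefore yields
$$
\lim_{n\to\infty}\int\chi|\nabla w_n|^2
=\int q\chi w-\int w\nabla w\cdot\nabla\chi=\int\chi|\nabla w|^2.
$$
Thus $\nabla w_n\to\nabla w$ strongly in $L^2(B_{1/2})$, and
$A(w,\vartheta)\geq\vartheta^{15/4}$. This contradicts the choice of
$\vartheta$.\quad$\Box$

\medskip
In the next two statements, $g\in\mathcal{F}$, $g_h=I_hg$, and $y_h$ solves
(\ref{2.2}) with an arbitrary control $u\in L^2(D)$. We write
$\Omega_h=\Omega_{g_h}$ and $M=1+\|u\|_{0,D}$. For the triangles that meet
$\overline\Omega_h$, set
$$
\eta_T=h\|f+\Delta y_h-y_h\|_{0,T\cap\Omega_h}
+h^{1/2}\|[\partial_ny_h]\|_{0,\partial T},
$$
where the bracket denotes the jump across an edge. All the sums below are
restricted to these triangles.

\begin{proposition}\label{p4.2}
We have
$$
\Big(\sum_T\eta_T^2\Big)^{1/2}\leq Ch^{11/4}M,\qquad
\Big(\sum_{T\subset S_{3h}}\eta_T^2\Big)^{1/2}\leq Ch^3M.
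$$
\end{proposition}

\noindent\textbf{Proof.}
With $F=f+(g_h)_+^2u-y_h$, the pair $[y_h,F]$ is discrete in every disk
contained in $D$. Let $z\in H_0^1(D)$ solve $-\Delta z+z=f+(g_h)_+^2u$. As $D$
is convex, $\|z\|_{H^2(D)}\leq CM$ \cite{Gr}, and the Aubin-Nitsche estimate
gives $\|z-y_h\|_{0,D}\leq Ch^2M$. Hence
$$
U=|u|+|D^2(f-z)|+h^{-2}|z-y_h|+|\nabla y_h|
$$
satisfies $\|U\|_{0,D}\leq CM$.

Choose $\x_T\in T\cap\overline\Omega_h$ and consider disks centered at $\x_T$,
with $h\leq r\leq d_0$. Since $g_h(\x_T)\leq0$, we have $(g_h)_+\leq Cr$ in
$B_r$. Write $F=(g_h)_+^2u+(f-z)+(z-y_h)$ and approximate $f-z$ by an affine
function. We obtain
$$
\omega(F,r)\leq Cr^2\|U\|_{0,B_r}.
$$
Let $r_i=Kh\vartheta^{-i}$ and let $I$ be the last index with $r_I\leq d_0$.
Then $r_I>\vartheta d_0$, so $A(y_h,r_I)\leq Cr_I^3\|U\|_{0,B_{r_I}}$.
Iterating (\ref{4.2}) from $r_I$ down to $r_0$, we find
\begin{equation}\label{4.3}
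A(y_h,r_0)+h\,\omega(F,r_0)
\leq Ch^3\sum_{i=0}^I\vartheta^{3i/4}\|U\|_{0,B_{r_i}(\x_T)}.
\end{equation}

The left-hand side bounds $c\,\eta_T$. Indeed, $B_{r_0}$ contains $T$ and its
neighbors. If $P$ realizes $A(y_h,r_0)$, then
$[\partial_ny_h]=[\partial_n(y_h-P)]$ and
$$
f+\Delta y_h-y_h=(F+\Delta P)+\Delta(y_h-P)\quad\hbox{in }T\cap\Omega_h.
$$
We estimate $F+\Delta P$ by (\ref{4.1}), applied to $[y_h-P,F+\Delta P]$, and
the terms in $y_h-P$ by inverse inequalities.

A given point belongs to at most $C\vartheta^{-2i}$ of the disks
$B_{r_i}(\x_T)$. By (\ref{2.3}), it belongs to at most $C\vartheta^{-i}$ of
those with $T\subset S_{3h}$. By (\ref{4.3}) and Minkowski's inequality, the
two quantities in the statement are bounded respectively by
$$
Ch^3M\sum_{i=0}^I\vartheta^{-i/4}\quad\hbox{and}\quad
Ch^3M\sum_{i=0}^I\vartheta^{i/4}.
$$
The first sum is $O(h^{-1/4})$ and the second is bounded.\quad$\Box$

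\begin{theorem}\label{t4.1}
For all $g\in\mathcal{F}$ and $u\in L^2(D)$,
\begin{equation}\label{4.4}
\|y_h-y_g\|_{1,\Omega_h}\leq
C\left(\rho(g_h,y_h)+h^{5/2}(1+\|u\|_{0,D})\right).
\end{equation}
\end{theorem}

\noindent\textbf{Proof.}
We argue as for residual a posteriori estimates. Extend
$(y_h-y_g)|_{\Omega_h}$ to $\psi\in H_0^1(D)$, with
$\|\psi\|_{1,D}\leq C\|\psi\|_{1,\Omega_h}$, and put
$$
\mathcal{R}(y,\varphi)=a_{\Omega_h}(y,\varphi)-\int_{\Omega_h}f\varphi\,d\x
-\int_{\partial\Omega_h}\delta\varphi\,d\sigma.
$$
Then $\|\psi\|_{1,\Omega_h}^2=\mathcal{R}(y_h,\psi)-\mathcal{R}(y_g,\psi)$.
Green's formula and (\ref{2.7}) give
$|\mathcal{R}(y_g,\psi)|\leq Ch^3\|\psi\|_{1,D}$.

Set $\xi_T(\varphi)=h^{-1}\|\varphi\|_{0,T}
+h^{-1/2}\|\varphi\|_{0,\partial T}$. The Scott-Zhang interpolant
$\Pi\psi\in\mathbb{V}_h$ satisfies \cite{SZ}
$$
\|\Pi\psi\|_{1,D}^2+\sum_T\xi_T(\psi-\Pi\psi)^2\leq C\|\psi\|_{1,D}^2.
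$$
Let $\psi_h$ be its $\mathbb{X}_h$ component. It vanishes on
$\overline D\setminus\Omega_h$, so $\mathcal{R}(y_h,\psi_h)=0$ by (\ref{2.2}).
Integrating by parts on each $T\cap\Omega_h$, we get
$$
|\mathcal{R}(y_h,\psi)|=|\mathcal{R}(y_h,\psi-\psi_h)|
\leq\sum_T\eta_T\,\xi_T(\psi-\psi_h)+C\rho(g_h,y_h)\|\psi\|_{1,D}.
$$
If $T$ meets $\overline\Omega_h$ and $\Pi\psi\neq\psi_h$ on $T$, then $T$
touches an active triangle. Their union meets $\partial\Omega_h$, hence
$T\subset S_{3h}$. On such a triangle, comparison of nodal values gives
$\xi_T(\Pi\psi-\psi_h)\leq Ch^{-1}\|\Pi\psi\|_{0,T}$. By Proposition
\ref{p4.2} and (\ref{2.3}),
\begin{eqnarray*}
\sum_T\eta_T\,\xi_T(\psi-\psi_h)
&\leq&Ch^{11/4}M\|\psi\|_{1,D}+Ch^2M\|\Pi\psi\|_{0,S_{3h}}\\
&\leq&Ch^{5/2}M\|\psi\|_{1,D}.
\end{eqnarray*}
These inequalities imply (\ref{4.4}).\quad$\Box$

\begin{theorem}\label{t4.2}
Under the hypotheses of Section 2, there is $R_0\geq1$ such that, for all
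small $h$ and all $\epsilon>0$,
\begin{eqnarray}
\mu-\mu_h(\epsilon,R)&\leq&C(\epsilon+Rh^{5/2}),
\quad\hbox{if }R\geq1,\label{4.5}\\
\mu_h(\epsilon,R)-\mu&\leq&C(h^3+h^5/\epsilon),
\quad\hbox{if }R\geq R_0.\label{4.6}
\end{eqnarray}
If $R\geq R_0$ and an admissible pair $[g,u_h]$ has discrete cost at most
$\mu_h(\epsilon,R)+\tau$, then
\begin{equation}\label{4.7}
0\leq\Phi(g,y_g)-\mu\leq\tau+C(\epsilon+Rh^{5/2}+h^5/\epsilon).
\end{equation}
\end{theorem}

\noindent\textbf{Proof.}
Put $d=\|y_h-y_g\|_{1,\Omega_h}$. We have
$\Phi(g_h,y_h)\geq\Phi(g_h,y_g)-Cd$. For $d\leq1$ this is (\ref{2.5}), and for
$d>1$ it holds because $\Phi\geq0$ and $\Phi(g_h,y_g)\leq C$. Using
(\ref{2.7}), (\ref{4.4}) and $\rho^2/\epsilon-C\rho\geq-C^2\epsilon/4$, we get
\begin{equation}\label{4.8}
\mathcal{J}_h(g_h,u_h)\geq\Phi(g,y_g)-C\epsilon-Ch^{5/2}(1+\|u_h\|_{0,D}).
\end{equation}
This proves (\ref{4.5}).

For (\ref{4.6}), we use a smooth version of the extension argument in
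\cite[Prop.~3.1]{MT}. The function $\Sigma=-\Delta y_g+y_g-f$ is bounded in
$\mathcal{C}^5(\overline D)$ and vanishes in $\Omega_g$. Hence
$|D^i\Sigma|\leq Cg_+^{5-i}$ for $i\leq3$. Let $u=\Sigma/g^2$ where $g>0$, and
$u=0$ elsewhere. Then $|D^iu|\leq Cg^{3-i}$ in $\{g>0\}$ for $i\leq3$, so $u$
is bounded in $W^{3,\infty}(D)$, uniformly in $g$. For $u_h=I_hu$ and a
suitable $R_0$, we obtain
$$
\|u_h\|_{0,D}\leq R_0,\qquad\|(g_h)_+^2u_h-\Sigma\|_{0,D}\leq Ch^3.
$$
C\'ea's lemma gives $\|y_h-y_g\|_{1,D}+\|y_h-I_hy_g\|_{1,D}\leq Ch^3$. Since
$|\nabla(y_g-I_hy_g)|\leq Ch^3$, (\ref{2.6}) and (\ref{2.7}) yield
$\rho(g_h,y_h)\leq Ch^{5/2}$. Also, $\Phi(g_h,y_h)\leq\Phi(g,y_g)+Ch^3$.
Taking the infimum over $g$, we get (\ref{4.6}). Finally, (\ref{4.7}) follows
from (\ref{4.6}) and (\ref{4.8}).\quad$\Box$

\begin{remark}
The choice $R=R_0$, $\epsilon=h^{5/2}$ gives the order $h^{5/2}$. One can
avoid the knowledge of $R_0$ by taking $R=\infty$, $\epsilon=h^{5/2}$ and
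adding $h^{5/2}\|u_h\|_{0,D}^2$ to the cost. This term absorbs the last one in
(\ref{4.8}) up to $Ch^{5/2}$, and it is at most $R_0^2h^{5/2}$ for the control
just constructed.
\end{remark}

\section{Examples and sharpness}

In the three examples, $D=\,]-3,3[\,\times\,]-3,3[$.

\medskip
\noindent\textbf{Example 1.}

We take the data of \cite[Example 1]{MT}:
$$
y_d=|\x|^2-1,\quad f=y_d-4,\quad\delta=2,\quad E=\emptyset,\quad
j=\tfrac12(s-y_d(\x))^2.
$$
The unit disk has state $y_d$ and cost zero. No other $\mathcal{C}^2$ domain
has cost zero. Indeed, $y_d$ solves (\ref{1.2}), so zero cost forces $y=y_d$
in $\Omega$, and then $\x\cdot n=1$ on $\partial\Omega$. At the points of
$\partial\Omega$ where $|\x|$ is largest or smallest, $\x$ is parallel to $n$,
so $|\x|=1$ there.

\begin{proposition}\label{p5.1}
Let $\Omega\subset\subset D$ be bounded by finitely many disjoint circles
$|\x-\mathbf{c}_i|=r_i$. Let $g\in\mathcal{C}(\overline D)$ be negative in
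$\Omega$, positive outside $\overline\Omega$, and equal to
$g_i=\pm(|\x-\mathbf{c}_i|^2-r_i^2)$ near the $i$-th circle. For $h$ small,
depending on $g$, there is $u_h\in\mathbb{W}_h$ such that
$\mathcal{J}_h(I_hg,u_h)=0$ for every $\epsilon>0$.
\end{proposition}

\noindent\textbf{Proof.}
We have $I_hg=g$ near the circles and $I_hg\to g$ uniformly. Thus
$\{I_hg<0\}=\Omega$ for small $h$. On the $i$-th circle,
$\partial_ng_i=2r_i$ and
$$
\partial_ny_d=\pm\frac2{r_i}\left(r_i^2
+\mathbf{c}_i\cdot(\x-\mathbf{c}_i)\right).
$$
Hence $(2-\partial_ny_d)/(2r_i)$ is the restriction of an affine function
$q_i$. The cubic polynomial $P_i=y_d+g_iq_i$ satisfies both $P_i=y_d$ and
$\partial_nP_i=2$ on this circle. Choose $v_h\in\mathbb{V}_h$ equal to $P_i$
near the $i$-th circle, for each $i$. A triangle containing an arc of one of
the circles is active, and Proposition \ref{p3.1} gives $u_h$.\quad$\Box$

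\medskip
This applies to the initial guess used in \cite{MT}, a disk of radius $2.5$
with a hole of radius $0.5$. On all fine meshes and with a suitable control,
that domain already minimizes the discrete cost globally, although even its
topology is wrong.

\medskip
\noindent\textbf{Example 2.}

Let $E=\emptyset$, $f=\delta=0$ and
$$
\mathcal{F}=\{|\x|^2-r;\ 1\leq r<5\},\qquad j=100(s-1)^2+(|\x|^2-4)^2.
$$
The exact states vanish, and the cost $2\pi\sqrt r\,(100+(r-4)^2)$ is strictly
increasing in $r$. The unit disk is the only optimal domain, with cost
$218\pi$. The disk of radius $2$ has cost $400\pi$.

\begin{proposition}\label{p5.2}
On any meshes as in Section 2, the following hold.

i) If $R=\infty$, the disk of radius $2$ is the only discrete optimal domain,
for all small $h$ and all $\epsilon>0$.

ii) Let $\epsilon=1/|\log h|$ and $R=h^{-a}$. Consider admissible pairs whose
discrete cost is $\mu_h(\epsilon,R)+o(1)$. The radii of their domains tend to
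$1$ if $0<a<5/2$, and to $2$ if $a>5/2$.
\end{proposition}

\noindent\textbf{Proof.}
Here $I_hg=g$, and the discrete cost is at least $2\pi(r-4)^2$. For $r=4$,
Proposition \ref{p3.1}, with $v_h=1$ near the circle, gives cost zero. This
proves i). If $0<a<5/2$, then $r\to1$ by (\ref{4.7}). If $a>5/2$, Corollary
\ref{c3.1} applies. The solution of (\ref{1.2}) for $r=4$ with boundary value
$1$ shows that $\mu_*=0$. Hence the discrete costs tend to zero and $r\to4$.
\quad$\Box$

\medskip
\noindent\textbf{Example 3.}

Let $E=\{|\x|<1/2\}$, $f=\delta=0$, $J=(s-1)^2$ and $j=(|\x|^2-1)^2$. Let
$\mathcal{F}$ be any family as in Section 2 that contains $g^*=|\x|^2-1$. The
unit disk is optimal and $\mu=meas(E)$. We assume that, for a fixed
$\theta\in\,]0,1]$,
\begin{equation}\label{5.1}
\hbox{no vertex of }\mathcal{T}_h\hbox{ lies in }\{0<g^*<\theta h\}.
\end{equation}
This excludes small exterior cuts. Such meshes are obtained from any
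quasi-uniform family by moving some vertices radially, by a small fraction of
$h$.

\begin{theorem}\label{t5.1}
For these data, any $k\geq3$ and meshes satisfying (\ref{5.1}), there are
$c,C>0$ such that
$$
c\min\{1,\epsilon+Rh^{5/2}\}\leq\mu-\mu_h(\epsilon,R)
\leq C\min\{1,\epsilon+Rh^{5/2}\}
$$
for all small $h$, all $\epsilon>0$ and all $R\in[1,\infty]$.
\end{theorem}

\noindent\textbf{Proof.}
The upper bound follows from (\ref{4.5}) and $\mu_h\geq0$. For the lower
bound, we take $g_h=g^*$. Let $\zeta$ be the positive radial solution of
$-\Delta\zeta+\zeta=0$ in $\mathbb{R}^2$ that equals $1$ on the unit circle.
Suppose that some controls $u_h$ have states $y_h\to\zeta$ in $L^2(E)$. The
state is linear in the control, so for $\tau>0$ and small $h$,
\begin{eqnarray}
\mathcal{J}_h(g^*,\tau u_h)
&=&\int_E(\tau y_h-1)^2d\x+\frac{\tau^2}\epsilon\rho(g^*,y_h)^2\nonumber\\
&\leq&\mu-c_1\tau+\tau^2\left(C+\frac1\epsilon\rho(g^*,y_h)^2\right),
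\label{5.2}
\end{eqnarray}
with $c_1=\int_E\zeta\,d\x>0$. We make two choices of $u_h$.

First, use Proposition \ref{p3.2} with $y=\zeta$ and $b=1$ near the circle.
Proposition \ref{p3.1} gives $u_h\in\mathbb{A}_h$ with state $y_h=v_h+e$,
where $e\in\mathbb{X}_h$. This state equals $1$ on each triangle containing an
arc of the circle, so $\rho(g^*,y_h)=0$. Testing (\ref{2.2}) with $e$, we get
$\|e\|_{1,D}^2=\ell(e)$. As $e=0$ on $\{g^*>0\}$, (\ref{2.4}) and (\ref{3.2})
give $\|e\|_{1,D}\leq Ch^{1/2}$. In particular, $y_h\to\zeta$ in $L^2(E)$.
Testing with $u_h$, and using (\ref{3.2}) and the inverse inequality, we find
$$
\int_D(g^*)_+^2u_h^2\,d\x=a_D(e,u_h)-\ell(u_h)\leq Ch^{-1/2}\|u_h\|_{0,D}.
$$
Since $g^*$ is convex, each active triangle has a vertex where $g^*>0$, and
there $g^*\geq\theta h$ by (\ref{5.1}). By Proposition \ref{p2.1}, and because
$u_h\in\mathbb{A}_h$, the left-hand side is at least $ch^2\|u_h\|_{0,D}^2$.
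Hence $\|u_h\|_{0,D}\leq Ch^{-5/2}$. For a small constant $c_2$, the choice
$\tau=c_2\min\{1,Rh^{5/2}\}$ is admissible, and (\ref{5.2}) gives
$\mu-\mu_h\geq c\min\{1,Rh^{5/2}\}$.

Second, let $z\in\mathcal{C}_0^\infty(D)$ equal $\zeta$ near the closed unit
disk. The function $u=(-\Delta z+z)/(g^*)^2$, taken to be zero near this disk,
is smooth. Put $u_h=I_hu$. As in the proof of (\ref{4.6}), we have
$\|u_h\|_{0,D}\leq C$ and $\|y_h-I_hz\|_{1,D}\leq Ch^3$. Thus $y_h\to\zeta$ in
$L^2(E)$ and $\rho(g^*,y_h)\leq C$. For small $c_3$, the choice
$\tau=c_3\min\{1,\epsilon\}$ is admissible because $R\geq1$, and (\ref{5.2})
gives $\mu-\mu_h\geq c\min\{1,\epsilon\}$. The two lower bounds together prove
the theorem.\quad$\Box$

\begin{remark}
The first construction also shows that the factor $h^{5/2}$ in (\ref{4.4})
cannot be replaced by $o(h^{5/2})$. Without (\ref{5.1}), Corollary \ref{c3.1}
and Theorem \ref{t4.2} locate the threshold $R\sim h^{-5/2}$ for fixed
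$\epsilon$, but only up to a power of $\epsilon$ when $\epsilon\to0$. We do
not claim that the term $h^5/\epsilon$ in (\ref{4.6}) is sharp. The negative
results concern global minima with controls in $\mathbb{W}_h$. They do not
cover the lower degree controls also mentioned in \cite{MT}, and they do not
describe the outcome of the few descent steps performed there.
\end{remark}

\end{document}
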